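# The Cube-Root Law for Masked Bayesian Neural Networks: Optimal Node Sparsity and Oracle Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Node-sparse Bayesian neural networks (BNNs) are designed to estimate well with few nodes. We determine how few are enough. For a $\beta$-Hölder regression function of $d$ variables, let $N=n^{d/(2\beta+d)}$. The masked BNN of Kong et al. (2023) is near minimax optimal with about $N^{1/2}$ nodes, and the same square root is the benchmark in the approximation theory of ReLU networks. We prove that the correct order is $N^{1/3}$. A masked BNN with i.i.d. weights, whose prior depends on neither $n$ nor $\beta$, concentrates at the exact minimax rate on networks with $O(N^{1/3})$ nodes in total. No ReLU network estimator attains this rate with fewer. We also prove that such compression need not cost even a constant factor. When the regression function is drawn from an unknown distribution in a broad class, which includes non-Gaussian series and their deep compositions, a slightly relaxed prior reproduces the risk and the local posterior distributions of an oracle who knows that distribution. This holds along a set of sample sizes of density one.

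## 1 Introduction

Bayesian neural networks (MacKay, 1992; Neal, 1996) combine the flexibility of deep neural networks (DNNs) with a posterior distribution that measures uncertainty. Their cost at prediction time depends on the size of the sampled networks, so much of their theory concerns priors that favour small networks.

Near minimax concentration rates were first obtained for edge-sparse priors (Polson and Ročková, 2018), and later for dense networks with Gaussian or heavy-tailed weights (Kong and Kim, 2025; Castillo and Egels, 2025). Ohn (2026), using the approximants of Nagler (2026), obtains the Hölder rate without a logarithmic factor.

Node-sparse priors remove whole nodes, which leaves a smaller dense network (Louizos et al., 2017). The masked BNN (mBNN) of Kong et al. (2023) was the first of these shown to be adaptively near minimax. With $N=n^{d/(2\beta+d)}$, its posterior keeps at most $N^{1/2}$ nodes up to logarithmic factors, and its authors interpret this as the optimal sparsity. They also point out that masks allow the widths of the layers to vary.

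Approximation theory appears to support the square root. Up to logarithms, $U$ nodes give the error $U^{-2\beta/d}$ whether the network is wide or deep, and this is sharp for networks of constant width (Yarotsky, 2018; Yarotsky and Zhevnerchuk, 2020; Lu et al., 2021). Yang and Yang (2026) prove a corresponding law for memorization.

In this paper, we show that varying the widths changes the exponent, and that the posterior takes advantage of this by itself. Our contributions are the following.

- We prove that the best approximation error of $U$ ReLU nodes over a Hölder ball is of exact order $U^{-3\beta/d}$ (Theorem 4.1).
- We give an mBNN prior whose posterior concentrates adaptively at the exact minimax rate on networks with $O(N^{1/3})$ nodes. The result covers regression, classification and hierarchical compositions (Theorem 4.2). A matching lower bound holds for every ReLU network estimator (Theorem 4.3).
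- We prove that a single mBNN prior merges with the oracle posterior of every *local* distribution of regression functions, while using only $N^{1/3+o(1)}$ nodes (Theorem 5.3).

## 2 Preliminaries

### 2.1 Notation

Let $\mathcal X=[0,1]^d$ and $\rho(z)=\max(z,0)$. We write $\|\cdot\|_2$ for the norm of $L^2(\mathrm P_X)$, $\mathrm{KL}$ for the Kullback–Leibler divergence and $W_2$ for the quadratic Wasserstein distance. The truncation of $f$ to $[-F,F]$ is denoted by $f_{[-F,F]}$. The constants $c,C$ and those in $\lesssim$ and $\asymp$ depend only on the fixed features of the model, the function class and the prior. We write $a_n\ll b_n$ if $a_n=O(b_n(\log n)^{-A})$ for every $A>0$.

### 2.2 Data generating process

The data $\mathcal D^{(n)}=\{(X_i,Y_i)\}_{i\le n}$ are i.i.d., with $X_i\sim\mathrm P_X$ on $\mathcal X$. In regression,
$$Y\mid X\sim N(f_0(X),\sigma_0^2),$$
where $\sigma_0^2$ lies in a known compact interval $I_\sigma\subset(0,\infty)$. In binary classification, $Y\mid X$ is Bernoulli with logit $f_0(X)$. We assume $\|f_0\|_\infty\le F$ for a known $F\ge1$.

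Fix $H>0$. The Hölder ball $\mathcal H_d^\beta$ consists of the functions on $[0,1]^d$ whose derivatives of order at most $r=\lceil\beta\rceil-1$ are bounded by $H$, and whose derivatives of order $r$ are $(\beta-r)$-Hölder with constant $H$.

We also consider hierarchical compositions (Kohler and Langer, 2021). Fix a finite set $\mathcal P\subset(0,\infty)\times\mathbb N$. Coordinate functions have level $0$. Let $f_1,\dots,f_K$ have level at most $\ell$ and values in $[0,1]$, and let $g\in\mathcal H_K^\beta$ with $(\beta,K)\in\mathcal P$. Then $g(f_1,\dots,f_K)$ has level at most $\ell+1$. We require $\beta\ge1$ unless all the $f_i$ are coordinates.

Let $\mathcal H$ be the set of these functions of at most a fixed level that are bounded by $F$. Put
$$t=\max_{(\beta,K)\in\mathcal P}\frac K\beta,\qquad \varepsilon_n=n^{-1/(2+t)},\qquad N_n=n\varepsilon_n^2 .$$
The Hölder ball corresponds to $t=d/\beta$. In that case $\varepsilon_n=n^{-\beta/(2\beta+d)}$ is the minimax rate and $N_n=n^{d/(2\beta+d)}$.

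### 2.3 Table circuits

A *table circuit* is a Boolean circuit whose inputs are leading binary digits of the coordinates of $x$, with the convention $1=0.11\ldots$. It has NAND gates and *lookup gates*. A lookup gate with $a$ address wires owns a table of $2^a$ bits and returns the addressed bit. Different gates own different tables.

The circuit has *size* $q$ if it has at most $q$ wires, each gate reads at most $q$ of them, and its real output is a combination of wire values with coefficients $\pm2^j$, $|j|\le q$. Its *memory* $m$ is the total number of table bits. We write $\mathsf C^R(x)$ for its output when the tables contain $R\in\{0,1\}^m$.

We use two standard facts. Arithmetic on $b$-digit numbers takes a number of NAND gates polynomial in $b$. Any Boolean function of $b$ bits takes $O(b2^b)$ gates.

## 3 Masked Bayesian Neural Network with a total node penalty

### 3.1 Masked Deep Neural Network

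A mask keeps $s_l\ge1$ nodes in the $l$-th hidden layer of a large DNN, for $l=1,\dots,L$. When the parameters are i.i.d., the law of the resulting function depends on the mask only through $\boldsymbol s=(s_1,\dots,s_L)$. We therefore identify the masked DNN (mDNN) with
$$f_{\boldsymbol s,\boldsymbol\theta}=A_{L+1}\circ\rho\circ A_L\circ\cdots\circ\rho\circ A_1 .$$
Here $A_l:\mathbb R^{s_{l-1}}\to\mathbb R^{s_l}$ is affine, $s_0=d$, $s_{L+1}=1$, and $\boldsymbol\theta$ collects the weights and biases. The number of active nodes is
$$U=s_1+\dots+s_L .$$

For lower bounds we use the larger class $\mathcal N_U$ of all feedforward ReLU networks with at most $U$ hidden nodes. These may have any skip connections and any real parameters.

### 3.2 Prior and posterior distribution

Fix $\lambda>0$. The prior $\Pi$ is defined in three stages.

1. Draw $U$ with $\Pi(U=u)\propto\exp\{-\lambda u^3/\omega(u)\}$ for $u\in\mathbb N$.
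2. Draw $\boldsymbol s$ uniformly from the $2^{U-1}$ sequences of positive integers with sum $U$.
3. Draw the entries of $\boldsymbol\theta$ independently from a density that is at least $c_0>0$ on $[-2,2]$.

Gaussian, Cauchy and Student densities are all allowed. We consider two choices of $\omega$:
$$\omega(u)=1\quad\text{(the cubic prior)},\qquad \omega(u)=e^{(\log\log(u+16))^2}\quad\text{(the relaxed prior)}.$$
The second is $u^{o(1)}$ but exceeds every power of $\log u$ for large $u$.

The likelihood is that of Section 2.2 with $f=(f_{\boldsymbol s,\boldsymbol\theta})_{[-F,F]}$. In regression, $\sigma^2$ receives an independent prior with a positive continuous density on $I_\sigma$. We study the ordinary posterior $\Pi(\cdot\mid\mathcal D^{(n)})$, without tempering.

### 3.3 Comparison with the original mBNN

Kong et al. (2023) fix $L\asymp\log n$ and penalize each layer by $(\lambda\log n)^5s_l^2$. Our prior penalizes only the total $U$ and leaves the shape of the network to the data.

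The following shape explains the exponent three. Two adjacent layers, each with a constant fraction of the $U$ nodes, are joined by order $U^2$ weights and can select any one of that many numbers. A tail of order $U$ narrow layers can then read any one of order $U$ binary digits of the selected number. The network thus stores order $U^3$ bits. Networks of constant width store at most order $U^2\log U$.

## 4 Theoretical optimalities

### 4.1 Approximation rate in the number of nodes

**Theorem 4.1 (Approximation with $U$ nodes).** *Let $U\ge1$.*

*(a) For every $f_0\in\mathcal H$ there is an mDNN $g$ with at most $U$ nodes and parameters in $[-2,2]$ such that $\|g-f_0\|_\infty\le CU^{-3/t}$.*

*(b) Let $\mathrm P_X$ be uniform. There is $f_0\in\mathcal H_d^\beta$, bounded by $F$, such that $\|g-f_0\|_2\ge cU^{-3\beta/d}$ for all $g\in\mathcal N_U$.*

Hence the best worst-case error over a Hölder ball is of exact order $U^{-3\beta/d}$, in both the $L^2$ and the supremum norm.

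### 4.2 Posterior concentration rate and guaranteed sparsity

**Theorem 4.2 (Posterior concentration and sparsity).** *Consider regression or binary classification with an arbitrary $\mathrm P_X$. There is a constant $C$ such that, uniformly over $f_0\in\mathcal H$,*
$$\mathbb E_{f_0}\,\Pi\Big(\|f-f_0\|_2+|\sigma^2-\sigma_0^2|>C\sqrt{\omega(n)}\,\varepsilon_n\ \Big|\ \mathcal D^{(n)}\Big)\to0,$$
$$\mathbb E_{f_0}\,\Pi\Big(U>C\big(\omega(n)N_n\big)^{1/3}\ \Big|\ \mathcal D^{(n)}\Big)\to0 .$$
*The variance term is omitted in classification.*

For the cubic prior and every $\beta>0$, the posterior therefore attains the rate $n^{-\beta/(2\beta+d)}$ with $O(n^{d/(6\beta+3d)})$ nodes. Neither bound has a logarithmic factor.

### 4.3 Optimality of the sparsity

**Theorem 4.3 (Lower bounds on the number of nodes).** *Let $\mathrm P_X$ be uniform, $t=d/\beta$ and $C>0$. Let $\hat f_n$ be a possibly randomized estimator with values in $\mathcal N_{U_n}$, or its truncation. Suppose that $\|\hat f_n-f_0\|_2\le C\varepsilon_n$ with positive probability under every $f_0\in\mathcal H_d^\beta$ bounded by $F$. Then*
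$$U_n\gtrsim N_n^{1/3}.$$
*If $\hat f_n$ is an mDNN, then for large $n$ we also have*

- *$U_n^2L\log U_n\gtrsim N_n$ if it has at most $L$ hidden layers;*
- *$U_n^2\log U_n\gtrsim N_n$ if its hidden layers have equal widths;*
- *$U_n^2\,b\gtrsim N_n$ if its parameters come from a fixed set of $2^b$ values, $b\ge1$.*

The sparsity found by Kong et al. (2023) is thus nearly optimal at logarithmic depth, but polynomially suboptimal among all networks. The second item shows that unequal widths are necessary to reach the optimum.

**Comparison with other works.** Theorem 4.2 improves the results of Kong et al. (2023) by a polynomial factor in the number of nodes. It also removes their logarithmic loss, the restriction $\beta<d$ and the heavy-tail condition. The rate of Ohn (2026) is already free of logarithms, but is based on order $N_n/\log n$ parameters, and hence on at least order $(N_n/\log n)^{1/2}$ nodes. Nguyen et al. (2026) use priors that do not depend on $n$, for fractional posteriors of shallow networks.

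Our construction joins two known devices. One is the use of two wide layers as a square table (Yun et al., 2019). The other is bit extraction (Bartlett et al., 1998; Yarotsky, 2018; Vardi et al., 2022). Bartlett et al. (2019) show that the VC dimension with $W$ parameters can be of order $WU$, but their example uses an input dimension that grows with $W$. We are not aware of an earlier cube-root law in fixed dimension.

## 5 Oracle inference

A concentration rate does not say whether the posterior mean has the best constant, or whether the posterior has the right spread. To examine these questions, let $f_0$ be drawn from a distribution $\Lambda$ that the statistician does not know. The *oracle* uses $\Lambda$ as its prior. Its posterior mean has the smallest possible risk, and its posterior is exactly calibrated.

In this section we consider regression with known variance, and we assume that $\mathrm P_X$ has a density bounded away from zero and infinity. Probabilities and expectations include the draw of $f_0$.

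### 5.1 Local distributions

**Definition 5.1.** Let $0<\gamma<1$. A random function $f_0$, or its law, is *$\gamma$-local* if for every $A>0$ there is $A'>0$ with the following property. For all large $n$ there are a table circuit $\mathsf C$ of size at most $(\log n)^{A'}$ and memory $m\le n^\gamma(\log n)^{A'}$, and a random $R\in\{0,1\}^m$ coupled with $f_0$, such that
$$\mathrm{KL}\big(\mathrm{Law}(R)\,\big\|\,\mathrm{Unif}\{0,1\}^m\big)+n\sup_x\mathbb E\big(f_0(x)-\mathsf C^R(x)\big)^2\le n^\gamma(\log n)^{-A}.$$

Informally, each value of $f_0$ can be computed from a few entries of a large table of nearly fair coins. The number $n^\gamma$ plays the role of $N_n$.

**Proposition 5.2 (Examples).** *(a) Let*
$$f_0(x)=\sum_{j\ge0}2^{-j\beta}\sum_{k\in\mathbb Z^d}\xi_{jk}\,\phi_j(2^jx-k).$$
*Suppose that the $\xi_{jk}$ are independent with uniformly bounded fourth moments, and that their laws depend only on $j$. Suppose that for an integer $r>\beta$ the $\phi_j$ are $C^r$ and $|\partial^\alpha\phi_j(z)|\lesssim(1+|z|)^{-d-1}$ for $|\alpha|\le r$, uniformly in $j$. Then $f_0$ is $\gamma$-local with $\gamma=d/(2\beta+d)$.*

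*(b) The property of being $\gamma$-local is preserved by finite independent sums, by truncation to a fixed interval, and by conditioning on an event of positive probability.*

*(c) Let $g,f_1,\dots,f_K$ be independent and $\gamma$-local. If the $f_i$ take values in $[0,1]$ and the Lipschitz constant of $g$ has a deterministic bound, then $g(f_1,\dots,f_K)$ is $\gamma$-local.*

Part (a) includes wavelet series with discrete, Laplace or spike-and-slab coefficients, as well as Matérn processes. Part (c) then gives random hierarchical compositions and constrained deep Gaussian processes, with $\gamma=\max K/(2\beta+K)$ over their components.

### 5.2 Merging with the oracle posterior

Let $\hat f_\Pi$ and $\hat f_\Lambda$ be the two posterior means. Partition $\mathcal X$ into $M_n$ congruent cubes, where $n^\gamma(\log n)^{-a}\le M_n=o(n)$ for some $a>0$. For a cube $B$, define the local average and its natural error scale by
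$$\psi_B(f)=\frac1{\mathrm P_X(B)}\int_Bf\,d\mathrm P_X,\qquad \delta_n=\sqrt{M_n/n}.$$

**Theorem 5.3 (Oracle inference with few nodes).** *Let $\Pi$ be the relaxed prior, and let $\Lambda$ be any $\gamma$-local distribution of functions bounded by $F$.*

*(a) We have $\mathbb E\,\Pi\big(U>(\omega(n)n^\gamma)^{1/3}\mid\mathcal D^{(n)}\big)\to0$.*

*There is also a set $\mathcal E\subset\mathbb N$ with $|\mathcal E\cap[1,n]|\ll n$ such that the following hold as $n\to\infty$ outside $\mathcal E$.*

*(b) The excess risk over the oracle satisfies*
$$0\le\mathbb E\|\hat f_\Pi-f_0\|_2^2-\mathbb E\|\hat f_\Lambda-f_0\|_2^2\ll n^{\gamma-1}.$$

*(c) For a uniformly chosen cube $B$,*
$$\delta_n^{-1}\,W_2\Big(\Pi\big(\psi_B\in\cdot\mid\mathcal D^{(n)}\big),\ \Lambda\big(\psi_B\in\cdot\mid\mathcal D^{(n)}\big)\Big)\to0\quad\text{in probability}.$$

*(d) There is $\eta_n\to0$ such that, for all $u\in(0,1)$, the $u$-quantile $Q_u$ of $\psi_B$ under the mBNN posterior satisfies*
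$$\mathbb P\big(\psi_B(f_0)<Q_u-\eta_n\delta_n\big)\le u+\eta_n,\qquad \mathbb P\big(\psi_B(f_0)\le Q_u+\eta_n\delta_n\big)\ge u-\eta_n .$$

By (b), the ratio of the two risks tends to one whenever the oracle risk is at least $n^{\gamma-1}$ divided by a power of $\log n$. An example is a bounded orthonormal wavelet series with independent random signs and uniform design. Even when all other signs are revealed, each sign at the level $2^{jd}\asymp n^\gamma$ poses a two-point test with bounded divergence, so the oracle risk is $\gtrsim n^{\gamma-1}$.

By (d), credible intervals for local averages are calibrated up to a shift of $o(\delta_n)$ in their endpoints.

**Comparison with other works.** Matsubara et al. (2021) design a network prior that imitates a given Gaussian process. In Theorem 5.3, one prior serves every local $\Lambda$, and the oracle posterior need not be Gaussian. Ohn (2026) proves honest coverage of corrected credible balls with a fixed inflation factor. Our statement needs no inflation, but it holds on average over $\Lambda$.

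The argument from prior domination to prediction follows Solomonoff (1978) and Barron (1987). The new ingredient is Lemma A.5. It shows that an i.i.d. weight prior charges only $\log2$ for each stored bit, up to a lower-order overhead.

## 6 Discussion

We have shown that the optimal number of nodes is the cube root of the effective dimension $N_n$, and that an mBNN finds it adaptively.

The results have three limitations. First, the saving is in nodes and edges, not in bits. The sampled networks have only $O(N_n^{2/3})$ edges under the cubic prior, and Theorem 4.3 shows that such networks need parameters with order $N_n^{1/3}$ digits. At a fixed precision, the square root remains a lower bound. Second, our theorems concern the exact posterior, and we give no guarantee for a sampler. Third, we do not know whether the exceptional set in Theorem 5.3 can be removed, or whether local averages can be replaced by point values.

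## A Proofs for Section 4

### A.1 Additional notations

A *register* is a nonnegative value passed from layer to layer by a single node. For $S>0$, let
$$h_S(z)=\rho(Sz+1)-\rho(Sz).$$
This equals $1$ for $z\ge0$ and $0$ for $z\le-1/S$. The tent map on $[0,1]$ is $\tau(z)=2z-4\rho(z-\frac12)$. Its iterates satisfy $\tau^k(z)=\operatorname{dist}(2^kz,2\mathbb Z)$.

### A.2 Auxiliary lemmas

We begin with the published results that we use.

**Lemma A.1.** *(a) (Warren's bound, as stated by Bartlett et al., 2019.) For $K\ge W$ polynomials $p_i$ of degree at most $D$ in $W$ real variables, the vector $(\mathbb I\{p_i>0\})_{i\le K}$ takes at most $2(2eKD/W)^W$ values.*

*(b) (Bartlett et al., 2019.) A ReLU architecture with $W$ parameters and $L$ layers has pseudodimension $O(WL\log W)$.*

*(c) (Haussler, 1995.) In a class of $[0,1]$-valued functions of pseudodimension $V$, a set that is $\epsilon$-separated in $L^1$ of a probability measure has at most $e(V+1)(2e/\epsilon)^V$ elements.*

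**Lemma A.2 (Ghosal and van der Vaart, 2001, Theorem 2.1; 2007, Lemma 1).** *Let the data be i.i.d. with density $p_0$. Let $\bar\epsilon_n\le\tilde\epsilon_n\to0$ with $n\bar\epsilon_n^2\to\infty$. Suppose that, for a constant $c$ and parameter sets $\mathcal S_n$:*

1. *the prior probability that $\mathbb E_0\log(p_0/p)\le\bar\epsilon_n^2$ and $\mathbb E_0\log^2(p_0/p)\le\bar\epsilon_n^2$ is at least $e^{-cn\bar\epsilon_n^2}$;*
2. *$\Pi(\mathcal S_n^c)\lesssim e^{-(c+4)n\bar\epsilon_n^2}$;*
3. *the logarithm of the Hellinger $\tilde\epsilon_n$-packing number of $\mathcal S_n$ is $\lesssim n\tilde\epsilon_n^2$.*

*Then, for a large $C$, the expected posterior probability of lying outside $\mathcal S_n$, or at Hellinger distance more than $C\tilde\epsilon_n$ from $p_0$, tends to zero.*

The bounds in the proof of Lemma A.2 depend on $p_0$ only through the constants in these conditions. The conclusion is therefore uniform whenever the conditions are.

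**Lemma A.3.** *(a) Suppose that the parameters of $A_l$ are bounded by $2^{b_l}$, with integers $b_l\ge0$. Then the same function is computed with parameters in $[-2,2]$ after appending $1+\sum_lb_l$ layers of width two. For $l\le L$, the weight matrix of $A_l$ is simply divided by $2^{b_l}$.*

*(b) If $\boldsymbol\theta,\boldsymbol\theta'$ have entries in $[-2,2]$ that differ by at most $\delta$, then $\|f_{\boldsymbol s,\boldsymbol\theta}-f_{\boldsymbol s,\boldsymbol\theta'}\|_\infty\le2(d+1)8^U\delta$.*

*Proof.* (a) Divide the weights of $A_l$ by $2^{b_l}$ and its biases by $2^{b_1+\dots+b_l}$. By homogeneity, the output is divided by $2^b$ with $b=\sum_lb_l$. Store its positive and negative parts in two nodes, double both $b$ times, and subtract.

(b) Let $a_l=\prod_{k<l}2(s_k+1)$. By induction, the values in layer $l$ are bounded by $a_l$, and the values in the two networks differ by at most $la_l\delta$. Now use $2(s+1)\le4^s$ and $L+1\le2^U$. $\square$

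The next lemma adapts the counting argument of Goldberg and Jerrum (1995). The term $\log(1/\epsilon)$ is added to $U$ and does not multiply it. This is why Theorem 4.2 has no logarithmic loss.

**Lemma A.4.** *Let $a>0$ and $0<\epsilon<1/2$. Suppose that $M$ functions $g_{[-a,a]}$ with $g\in\mathcal N_U$ are $a\epsilon$-separated in $L^2$ of some probability measure. Then*
$$\log M\lesssim U^2\big(U+\log(1/\epsilon)\big).$$

*Proof.* By scaling, take $a=1$, and assume $M\ge3$. By Hoeffding's inequality and a union bound over pairs, there are $k\lesssim\epsilon^{-4}\log M$ points such that any two of the functions differ by more than $\epsilon/2$ at one of them.

Every member of $\mathcal N_U$ is realized on the complete acyclic graph with $U$ hidden nodes, which has $W\lesssim U^2$ parameters. Fix one of the $k$ points and one of the $2^U$ on/off patterns of the nodes. Then all pre-activations and the output are polynomials of degree at most $U+1$ in the parameters.

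List these pre-activations, together with the differences between the output and the points of an $\epsilon/2$-grid of $[-1,1]$. Over all points and patterns, this gives $K\lesssim k2^U(U+1/\epsilon)$ polynomials. Their signs determine the true pattern at each point, node by node, and then the truncated output up to $\epsilon/2$. So the $M$ functions have distinct sign vectors.

Lemma A.1(a), or the trivial bound $2^K$ when $K<W$, gives
$$\log M\le CW\big(U+\log(1/\epsilon)\big)+W\log\log M .$$
The claim follows because $W\log\log M\le\frac12\log M+W\log(2W)$. $\square$

We now state the main construction. For $q\ge1$, let $\mathcal X_q$ be the set of $x\in[0,1)^d$ with no coordinate in an interval $\big(z-\frac{4^{-q}}{2d+1},z\big)$, $z\in2^{-q}\mathbb Z$. Its complement has Lebesgue measure at most $2^{-q}$.

**Lemma A.5.** *Let $\mathsf C$ be a table circuit of size $q$ with tables of $m_1,m_2,\dots$ bits and memory $m$. Let $\kappa$ be an integer with $3\le\kappa\le2q+2$. There is an architecture $\boldsymbol s$ with*
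$$U\lesssim\kappa\sum_im_i^{1/3}+q^3,$$
*and there are disjoint sets $\mathcal A_R$, $R\in\{0,1\}^m$, of parameter vectors with entries in $[-2,2]$, such that*

*(i) $|f_{\boldsymbol s,\boldsymbol\theta}-\mathsf C^R|\le2^{-q}$ on $\mathcal X_q$ for all $\boldsymbol\theta\in\mathcal A_R$;*

*(ii) $\Pi(\mathcal A_R\mid\boldsymbol s)\ge2^{-m}(1-2^{1-\kappa})^m\exp\{-Cq(U+q)^2\}$.*

*Proof.* We first build a network that is exact on $\mathcal X_q$. It processes the gates in order and keeps the wire values in registers.

**Step 1: digits and NAND gates.** Let $S=(2d+1)4^q$. Starting from a coordinate $z$ of $x$, repeat
$$b=h_S(z-\tfrac12),\qquad z\leftarrow2z-b .$$
On $\mathcal X_q$ this produces the first $q$ digits exactly. A NAND gate is $1-\rho(b+b'-1)$.

**Step 2: selecting a number.** Consider a lookup gate with $a$ address bits. Split them into three groups of sizes $a_1,a_2,a_3\le\lceil a/3\rceil$, and put $w_\nu=2^{a_\nu}\le2\cdot2^{a/3}$. Read the address as
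$$(i,j,k)\in\{0,1\}^{a_1}\times\{1,\dots,w_2\}\times\{1,\dots,w_3\}.$$
The integers $j$ and $k$ are affine in the address bits. So is the Hamming distance $\operatorname{Ham}(i,i')$ for each fixed $i'$.

The gate has a matrix $(W_{i'l})\in[0,2]^{w_1\times w_2}$ of *table weights*. Its first wide layer computes $\rho(j-l+1)$ for $l\le w_2$. With $g=2a_2+1$, put
$$T_{i'j}=\sum_lW_{i'l}\,\rho(j-l+1)\in[0,2^g].$$
Its second wide layer computes $\rho\big(T_{i'j}-2^g\operatorname{Ham}(i,i')\big)$ for each of the $w_1$ strings $i'$. Only the node $i'=i$ can be nonzero, so these nodes sum to $T_{ij}$. Applying $\tau^g$ to $2^{-g}T_{ij}$ gives
$$V_{ij}=\operatorname{dist}(T_{ij},2\mathbb Z)\in[0,1].$$

**Step 3: the stored bits.** Define the symbols $b_r(V)=\mathbb I\{\tau^r(V)\ge\frac12\}$ for $r\ge0$. We declare the table entry at the address $(i,j,k)$ to be $b_{\kappa(k-1)}(V_{ij})$. We call the table weights *good* if, in every gate, none of these symbols is followed by the word $1,0,\dots,0$ of length $\kappa-1$.

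Suppose $\delta=|\tau^r(V)-\frac12|<2^{-\kappa}$. Then $\tau^{r+1}(V)=1-2\delta$, and $\tau^{r+s}(V)=2^s\delta<\frac12$ for $2\le s\le\kappa-1$. So $b_r(V)$ is followed by the excluded word. For good weights, each entry therefore equals $h_{2^\kappa}(\tau^r(V_{ij})-\frac12)$ with $r=\kappa(k-1)$.

Now let all table weights be independent and uniform on $[0,2]$. The map $(W_{il})_l\mapsto(T_{ij})_j$ is given by a triangular integer matrix with unit diagonal. It therefore preserves the uniform law on $(\mathbb R/2\mathbb Z)^{w_2}$, and the $V_{ij}$ are independent and uniform on $[0,1]$.

Each word of $r$ initial symbols corresponds, up to endpoints, to a dyadic interval of length $2^{-r}$. So all the symbols are independent fair coins. (Bailey and Telgarsky, 2018, use the tent map in a similar way to multiply randomness.) Goodness depends only on the symbols between the entries. Hence the set $\mathcal G_R$ of good table weights that store $R$ has uniform probability
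$$2^{-m}(1-2^{1-\kappa})^m.\tag{A.1}$$

**Step 4: reading a bit.** Pack all current wire values $b_\nu$ into one integer register $\sum_\nu2^\nu b_\nu$. Keep three more registers, initialized as $v=V_{ij}$, $c=k$ and $y=0$. Repeat the following round $w_3$ times:
$$e=c-2\rho(c-1)+\rho(c-2),\qquad y\leftarrow y+\rho\big(e+h_{2^\kappa}(v-\tfrac12)-1\big),$$
$$v\leftarrow\tau^\kappa(v),\qquad c\leftarrow\rho(c-1).$$
Since $e=\mathbb I\{c=1\}$, the final $y$ is the addressed entry. Each round takes $O(\kappa)$ nodes. Finally, unpack the integer register from its leading digit downwards, using $h_1$.

**Step 5: counting nodes.** For the $i$-th table, the wide layers and the rounds take $O(\kappa m_i^{1/3})$ nodes. All remaining operations take $O(q^2)$ layers of width $O(q)$ in total.

The parameters of those layers and of the wide layers are bounded by $2^{O(q)}$. In each round, $O(1)$ layers have parameters bounded by $2^{O(\kappa)}$ and the others have bounded parameters. So $\sum_lb_l\lesssim\kappa\sum_im_i^{1/3}+q^3$ in Lemma A.3(a). Applying that lemma gives the architecture $\boldsymbol s$. Each table weight is divided by a fixed number of size $2^{O(q)}$, and the other parameters do not depend on the table weights.

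**Step 6: prior mass.** Let $\delta=2^{-q}8^{-U}/(2d+2)$. Define $\mathcal A_R$ by two requirements. The table weights must be the rescaled version of a point of $\mathcal G_R$. Every other parameter must lie in $[-2,2]$ and within $\delta$ of its value in the exact network. These sets are disjoint, and Lemma A.3(b) gives (i).

Each layer has $O(q)$ nodes besides the wide nodes of Step 2. The only edges joining two wide nodes carry table weights. So there are $O(qU)$ other parameters, and each meets its requirement with probability at least $c_0\delta$.

There are at most $U^2$ table weights. On the rescaled range of each, the prior is at least $2^{-O(q)}$ times the uniform law. Together with (A.1), this gives (ii). $\square$

### A.3 Proof of Theorem 4.1(a)

We first show that for small $\epsilon$, every $f_0\in\mathcal H$ is uniformly within $O(\epsilon)$ of some $\mathsf C^R$ with
$$q\le(\log(1/\epsilon))^C,\qquad\sum_im_i^{1/3}\lesssim\epsilon^{-t/3}.\tag{A.2}$$

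**Step 1: Hölder functions.** We use a multiscale form of the code of Kolmogorov and Tikhomirov (1959). Let $g\in\mathcal H_K^\beta$. For a dyadic cube $Q$ of side $2^{-j}$ with lower corner $x_Q$, let $T_Q$ be the Taylor polynomial of $g$ at $x_Q$ of degree $r=\lceil\beta\rceil-1$. Let $Q'$ be the parent of $Q$, with $P_{Q'}=0$ when $j=0$. Define
$$P_Q(x)=P_{Q'}(x)+2^{-\lceil j\beta\rceil}\sum_{|\alpha|\le r}c_{Q,\alpha}\big(2^j(x-x_Q)\big)^\alpha .$$
The integers $c_{Q,\alpha}$ are obtained by rounding the coefficients of $2^{\lceil j\beta\rceil}(T_Q-P_{Q'})$ in these monomials.

On $Q$ we have $|P_Q-T_Q|\lesssim2^{-j\beta}$, and hence $|P_Q-g|\lesssim2^{-j\beta}$. Applying this to the parent gives $|T_Q-P_{Q'}|\lesssim2^{-j\beta}$ on $Q$. By equivalence of norms on polynomials of degree $r$, we get $|c_{Q,\alpha}|\lesssim1$.

Level $j$ therefore needs $O(1)$ tables of $2^{jK}$ bits, addressed by the first $j$ digits of each coordinate. Choose $J$ with $2^{-J\beta}\asymp\epsilon$. The circuit truncates $x$ to $\lceil J\max(\beta,1)\rceil$ digits, which changes $g$ by $O(\epsilon)$. It then evaluates the level-$J$ polynomial exactly, by arithmetic on numbers with $O(J)$ digits. Its size is polynomial in $J$, and
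$$\sum_im_i^{1/3}\lesssim\sum_{j\le J}2^{jK/3}\lesssim\epsilon^{-K/(3\beta)}.$$

**Step 2: compositions.** Truncate the outputs of the inner circuits to $[0,1]$ and feed their digits to the outer circuit. The number of components is bounded, and every component that receives an approximate input is Lipschitz. So the total error is $O(\epsilon)$, which proves (A.2).

**Step 3: removing the exceptional inputs.** We use a median of shifted copies, as in Lu et al. (2021). Members of $\mathcal H$ are uniformly Hölder continuous. So we may enlarge $q$, keeping (A.2), until $2^{-q}\le\epsilon$ and $f_0$ changes by at most $\epsilon$ over sup-distance $2^{-q}$.

Apply Lemma A.5 with $\kappa=3$, and take any network in $\mathcal A_R$, which is nonempty by (ii). Evaluate $2d+1$ parallel copies of it at the points
$$x^{(\nu)}=(1-2^{-q})x+\frac{\nu2^{-q}}{2d+1}(1,\dots,1)\in[0,1)^d,\qquad\nu=0,\dots,2d .$$
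The shifts are equally spaced modulo $2^{-q}$, so each coordinate is exceptional for at most one $\nu$. Hence at least $d+1$ of the copies are within $O(\epsilon)$ of $f_0(x)$, and so is their median.

The median is computed by a ReLU network of constant size. After one more use of Lemma A.3(a), we have an mDNN with parameters in $[-2,2]$, error $O(\epsilon)$ and $O(\epsilon^{-t/3})$ nodes. Taking $\epsilon$ to be a large multiple of $U^{-3/t}$ proves the claim for large $U$. For bounded $U$, the zero network suffices. $\square$

### A.4 Proof of Theorems 4.1(b) and 4.3

Place disjoint smooth bumps of height $a=ck^{-\beta}$ on the $k^d$ cubes of side $1/k$. For a small $c$, every sum of some of these bumps lies in $\mathcal H_d^\beta$ and is bounded by $a\le F$. For $k^d\ge8$, the Varshamov–Gilbert bound gives $2^{k^d/8}$ such sums that are $c_1a$-separated in $L^2$, with a constant $0<c_1<1$.

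Suppose each of them is within $c_1a/4$ of a member of a class $\mathcal F$. Truncation to $[-a,a]$ does not increase these distances. The truncated class then contains $2^{k^d/8}$ functions that are $c_1a/2$-separated.

For $\mathcal F=\mathcal N_U$, Lemma A.4 gives $k^d\le CU^3$. Taking the smallest admissible $k$ that violates this inequality proves Theorem 4.1(b).

For Theorem 4.3, choose $k^d\asymp N_n$ with $c_1a/4\ge C\varepsilon_n$, and let $\mathcal F$ be the range of the estimator. Then $N_n\lesssim U_n^3$.

For the three further bounds, note that there are at most $2^{U_n}$ architectures. With at most $L$ layers, Lemma A.1(b) bounds the pseudodimension of each by $O(U_n^2L\log U_n)$. With constant width $p$, we have $W\lesssim p^2L$ and $pL\le U_n$, so the bound is $O(U_n^2\log U_n)$.

Truncation does not increase the pseudodimension. For functions bounded by $a$, a separation of order $a$ in $L^2$ implies one in $L^1$. So Lemma A.1(c) gives the first two bounds. The third follows because there are at most $2^{CU_n^2b}$ networks. $\square$

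### A.5 Proof of Theorem 4.2

Since $|f|\le F$ and $\sigma^2\in I_\sigma$, the explicit Gaussian and Bernoulli formulas show that the Hellinger distance is equivalent to $\|f-f'\|_2+|\sigma^2-\sigma'^2|$. They also bound both moments in condition 1 of Lemma A.2 by a multiple of its square. We check the three conditions.

**Step 1: prior mass.** By Theorem 4.1(a), some mDNN with $U_0\lesssim\varepsilon_n^{-t/3}=N_n^{1/3}$ nodes and parameters in $[-2,2]$ is uniformly within $\varepsilon_n$ of $f_0$. Let $\delta=\varepsilon_n8^{-U_0}/(2d+2)$. By Lemma A.3(b),
$$\Pi(\|f-f_0\|_\infty\le2\varepsilon_n)\ge c\,e^{-\lambda U_0^3}\,2^{-U_0}\,(c_0\delta)^{CU_0^2}\ge e^{-CN_n}.$$
Also, $\Pi(|\sigma^2-\sigma_0^2|\le\varepsilon_n)\gtrsim\varepsilon_n$. So condition 1 holds with $\bar\epsilon_n$ a constant multiple of $\varepsilon_n$.

**Step 2: remaining mass.** Let $\mathcal S_n=\{U\le u_n\}$ with $u_n=C_1(\omega(n)N_n)^{1/3}$. For $u_n<u\le n$, we have $u^3/\omega(u)\ge C_1^3N_n$. For $u>n$ and large $n$, we have $u^3/\omega(u)\ge u^2$. Therefore
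$$\Pi(\mathcal S_n^c)\lesssim ne^{-\lambda C_1^3N_n}+e^{-\lambda n^2},$$
and condition 2 holds for a large $C_1$.

**Step 3: entropy.** Let $\tilde\epsilon_n=\sqrt{\omega(n)}\,\bar\epsilon_n$. By Lemma A.4, the logarithm of the packing number of $\mathcal S_n$ is at most of order
$$u_n^2(u_n+\log n)+\log n\lesssim\omega(n)N_n\asymp n\tilde\epsilon_n^2 .$$
Lemma A.2 now gives both conclusions. $\square$

## B Proofs for Section 5

### B.1 Auxiliary lemmas

Let $\varphi$ be the standard normal density. The first lemma is a variant of an inequality of Jiang and Zhang (2009).

**Lemma B.1.** *Let $p=G*\varphi$ and $\tilde p=\tilde G*\varphi$, where $G,\tilde G$ are probability measures on $[-F,F]$. Let $u=\log(p/\tilde p)$. For every integer $k\ge1$,*
$$\int p\,(u')^2\lesssim k^7\big(\mathrm{KL}(p\|\tilde p)+4^{-k}\big).$$
*The first two moments of $G$ and $\tilde G$ differ by $O\big(\mathrm{KL}(p\|\tilde p)^{1/2}\big)$.*

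*Proof.* For $|\operatorname{Im}z|\le1/F$, the real part of $\int e^{z\theta-\theta^2/2}dG$ is at least $\cos1$ times the value of the integral at $\operatorname{Re}z$. The same holds for $\tilde G$. So $u'$ extends analytically to this strip, with $|u'|\le4F$.

Cover $[-k,k]$ by disjoint intervals $I\subset[-k-1,k+1]$ of length $1/(Fk)$. Let $P$ be the Taylor polynomial of $u$ of degree $k$ at the centre of $I$. Cauchy's estimates give $|u-P|+|u'-P'|\lesssim2^{-k}$ on $I$. The $L^2$ Markov inequality states that $\|P'\|_{L^2(I)}\lesssim k^2|I|^{-1}\|P\|_{L^2(I)}$ (Hille et al., 1937). Hence
$$\int_I(u')^2\lesssim k^6\Big(\int_Iu^2+4^{-k}|I|\Big).$$

Since $|(\log p)'(y)|\le|y|+F$, the density $p$ varies by a bounded factor on $I$. On these intervals $|u|\lesssim k$, and for all real $u$ we have $u^2\le(2+|u|)(u-1+e^{-u})$. The last factor is nonnegative, and its integral against $p$ is $\mathrm{KL}(p\|\tilde p)$. Summing over $I$ bounds the integral over $[-k,k]$. The rest is at most $4F^2\int_{|y|>k}p\lesssim4^{-k}$.

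For the moments, apply the Cauchy–Schwarz inequality to $\int y^j(\sqrt p-\sqrt{\tilde p})(\sqrt p+\sqrt{\tilde p})$ for $j=1,2$, and use $\int(\sqrt p-\sqrt{\tilde p})^2\le\mathrm{KL}(p\|\tilde p)$. $\square$

**Lemma B.2.** *Let $G_n,\tilde G_n$ be random compactly supported probability measures on $\mathbb R$. Given them, let $\theta_n\sim G_n$ and $z_n=\theta_n+\zeta$, where $\zeta$ is an independent standard normal variable. Put $p_n=G_n*\varphi$, $\tilde p_n=\tilde G_n*\varphi$ and $u_n=\log(p_n/\tilde p_n)$. If $\mathbb E\,u_n'(z_n)^2\to0$, then the $W_2$ distance between the posteriors given $z_n$ under the priors $G_n$ and $\tilde G_n$ tends to zero in probability.*

*Proof.* The assumption says that $\mathbb E\int u_n'(\theta_n+s)^2\varphi(s)\,ds\to0$. Since $\zeta$ is tight, $\int_{-2}^2|u_n'(z_n+s)|\,ds\to0$ in probability.

Under $G_n$, the posterior Laplace transform of $\theta-z_n$ is
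$$L_n(s)=e^{s^2/2}\,p_n(z_n+s)/p_n(z_n).$$
Define $\tilde L_n$ in the same way. Then $\tilde L_n/L_n\to1$ uniformly on $[-2,2]$ in probability, and $\mathbb EL_n(s)=e^{s^2/2}$.

It follows that $\sup_{|s|\le1}|L_n-\tilde L_n|\to0$ in probability. Also, for a large $C$, both shifted posteriors lie in $\mathcal K=\{\mu:\int\cosh(2x)\,d\mu\le C\}$ with limiting probability arbitrarily close to one. The set $\mathcal K$ is compact for $W_2$. The Laplace transform is a continuous injection from $\mathcal K$ into $C[-1,1]$, so its inverse is uniformly continuous. $\square$

### B.2 Proof of Theorem 5.3

We take $\sigma_0=1$ to simplify the notation. Let $P_\Lambda^n$ and $P_\Pi^n$ be the marginal laws of the data under the two priors, and let $D_n=\mathrm{KL}(P_\Lambda^n\|P_\Pi^n)$.

**Step 1: we show that $D_n\ll n^\gamma$.** Fix $A$, and take $\mathsf C$ and $R$ from Definition 5.1. We may assume $q\ge2\log_2n$. Apply Lemma A.5 with $\kappa=2q+2$. Since $m\le q2^q$, we have $(1-2^{1-\kappa})^m\ge1/2$. The architecture has $U_0\le n^{\gamma/3}(\log n)^{C_A}$ nodes, and
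$$\Pi(\mathcal A_R)\ge2^{-m}e^{-E_n},\qquad E_n=\lambda U_0^3/\omega(U_0)+Cq(U_0+q)^2 .$$
Either $U_0\le n^{\gamma/4}$, or $\omega(U_0)\ge\omega(n^{\gamma/4})$, which exceeds every power of $\log n$. In both cases $E_n\ll n^\gamma$.

Given $R$, draw a network $\tilde f$ from $\Pi(\cdot\mid\mathcal A_R)$, and let $\tilde\Lambda$ be the law of its parameters. The sets $\mathcal A_R$ are disjoint, so
$$\mathrm{KL}(\tilde\Lambda\|\Pi)\le\mathrm{KL}(\mathrm{Law}(R)\|\mathrm{Unif})+E_n .$$
By Lemma A.5(i) and the bound on the design density,
$$\mathbb E\|\tilde f-f_0\|_2^2\le2\sup_x\mathbb E(f_0(x)-\mathsf C^R(x))^2+O(2^{-q}).$$

Compare the joint law of $(\tilde f,\mathcal D^{(n)})$ with the law under which the network is drawn from $\Pi$ and generates the data. Data processing, the chain rule and convexity of $\mathrm{KL}$ give
$$D_n\le\mathrm{KL}(\tilde\Lambda\|\Pi)+\tfrac n2\,\mathbb E\|\tilde f-f_0\|_2^2=O\big(n^\gamma(\log n)^{-A}\big).$$

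**Step 2: proof of (a).** Let $\mathbb P_\Pi$ be the joint law of the network and the data under the prior $\Pi$. The joint law of a posterior draw and the actual data has divergence $D_n$ from $\mathbb P_\Pi$. So the Donsker–Varadhan inequality gives, for every function $Z$ of this pair that is bounded below,
$$\mathbb EZ\le D_n+\log\mathbb E_\Pi e^Z.\tag{B.1}$$
Taking $Z=\lambda U^3/(2\omega(U))$ gives $\mathbb E[U^3/\omega(U)]\ll n^\gamma$. As in Step 2 of Section A.5, $U>(\omega(n)n^\gamma)^{1/3}$ implies $U^3/\omega(U)\ge n^\gamma$ for large $n$. Markov's inequality proves (a).

**Step 3: the exceptional set and proof of (b).** Let $\Delta_i$ be the expected divergence from the oracle predictive density of $Y_i$, given $X_i$ and $\mathcal D^{(i-1)}$, to that of the mBNN. The chain rule gives $\sum_{i\le n}\Delta_i=D_n$.

Put $e_j=2^{-j}+\sup_{i\ge2^j}D_i/i^\gamma$. By Step 1, it decays faster than every power of $j$. Place $n\in[2^j,2^{j+1})$ in $\mathcal E$ if $\Delta_n+\Delta_{n+1}>\sqrt{e_j}\,n^{\gamma-1}$. This block contains at most $2^{j+2}\sqrt{e_j}$ such integers. Thus $|\mathcal E\cap[1,n]|\ll n$, and outside $\mathcal E$,
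$$\Delta_n+\Delta_{n+1}\ll n^{\gamma-1}.\tag{B.2}$$

Since $\hat f_\Lambda$ is the conditional mean of $f_0$, the excess risk equals $\mathbb E\|\hat f_\Pi-\hat f_\Lambda\|_2^2$. By Lemma B.1, this is $O(\Delta_{n+1})$, which proves (b).

We record one more consequence. The oracle risk tends to zero, because it is at most the risk of a truncated partitioning estimate, which is universally consistent (Györfi et al., 2002, Theorem 4.2). The expected integrated variance of the oracle posterior equals its risk. By Lemma B.1, that of the mBNN differs from it by $O(\sqrt{\Delta_{n+1}})$. So a draw $f$ from the mBNN posterior satisfies
$$\mathbb E\|f-f_0\|_2^2\to0.\tag{B.3}$$

**Step 4: empirical local averages.** Given the design, let $\ell(y)$ be the logarithm of the ratio of the marginal densities of $Y=(Y_1,\dots,Y_n)$ under $\Lambda$ and $\Pi$. Then $\partial_i\ell$ is the derivative of the log ratio of the two predictive densities of $Y_i$ given all other observations. By exchangeability, Lemma B.1 with $k=\lceil\log_2n\rceil$, and (B.2),
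$$\mathbb E|\nabla\ell(Y)|^2\lesssim n(\log n)^7(\Delta_n+n^{-2})=o(M_n).$$

Let $n_B$ be the number of design points in $B$. The vectors $\boldsymbol a_B=n_B^{-1/2}(\mathbb I\{X_i\in B\})_{i\le n}$ of the nonempty cubes are orthonormal. Put $\boldsymbol a_B=0$ for empty cubes. For a uniformly chosen $B$, it follows that
$$\mathbb E\langle\boldsymbol a_B,\nabla\ell(Y)\rangle^2\to0.$$
Also, $n_B\asymp n/M_n$ with probability tending to one, so empty cubes can be ignored.

Put $\theta_B(f)=n_B^{-1/2}\sum_{X_i\in B}f(X_i)$. Condition on $B$, on the design, and on the component of $Y$ orthogonal to $\boldsymbol a_B$. Let $G_n$ and $\tilde G_n$ be the resulting conditional laws of $\theta_B$ under $\Lambda$ and $\Pi$. The remaining observation is $z_n=\langle\boldsymbol a_B,Y\rangle=\theta_B(f_0)+\zeta$, and $u_n'(z_n)=\langle\boldsymbol a_B,\nabla\ell(Y)\rangle$. By Lemma B.2, the $W_2$ distance between the two full posteriors of $\theta_B$ tends to zero in probability.

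**Step 5: proof of (c).** Let $r_B(f)=\theta_B(f)-\sqrt{n_B}\,\psi_B(f)$, with $r_B=0$ for empty cubes. By Step 4 and the triangle inequality, it suffices to show $\mathbb E\,r_B(f)^2\to0$ for a draw $f$ from either posterior.

Let $v_B(f)=\operatorname{Var}(f(X)\mid X\in B)$. The cubes shrink and $\mathrm P_X(B)\asymp1/M_n$. Approximation in $L^2$ by continuous functions and dominated convergence therefore give $\mathbb E\,v_B(f_0)\to0$. An oracle draw has the same joint law with the data as $f_0$, and $\mathbb E\,r_B(f_0)^2\le\mathbb E\,v_B(f_0)$. This settles the oracle case.

For the mBNN, work first under $\mathbb P_\Pi$. Condition on $f$ and on which cube contains each $X_i$. The $r_B(f)$ are then independent, centred and sub-Gaussian with parameter $F$, and their variances are at most $v_B(f)$. With $c=1/(8F^2)$, the Cauchy–Schwarz inequality gives the conditional bound
$$\mathbb E_\Pi e^{cr_B^2}\le1+c\,\mathbb E_\Pi\big[r_B^2e^{cr_B^2}\big]\le e^{C\sqrt{v_B(f)}}.$$

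Apply (B.1) to $Z=\sum_B\big(cr_B(f)^2-C\sqrt{v_B(f)}\big)$ and divide by $M_n$. This yields
$$\mathbb E\,r_B(f)^2\lesssim\frac{D_n}{M_n}+\mathbb E\sqrt{v_B(f)}\lesssim\frac{D_n}{M_n}+\mathbb E\sqrt{v_B(f_0)}+\mathbb E\|f-f_0\|_2 .$$
The right side tends to zero by Step 1 and (B.3).

**Step 6: proof of (d).** By (c), there is $\eta_n\to0$ such that the Lévy distance between the two posteriors of $\psi_B/\delta_n$ is below $\eta_n/2$ with probability at least $1-\eta_n/2$. On this event, the oracle posterior gives mass at most $u+\eta_n/2$ to $\{\psi_B<Q_u-\eta_n\delta_n\}$. It gives mass at least $u-\eta_n/2$ to $\{\psi_B\le Q_u+\eta_n\delta_n\}$. The oracle posterior is the conditional law of $f_0$, so taking expectations proves (d). $\square$

### B.3 Proof of Proposition 5.2

**Part (a).** Put $h=n^{-1/(2\beta+d)}$, so that $n^\gamma=h^{-d}=nh^{2\beta}$. Let $T$ be a large power of $\log n$. All errors below are root mean square errors at a fixed $x$. They are bounded uniformly in $x$ by Minkowski's inequality and the estimate $\sum_k(1+|z-k|)^{-d-1}\lesssim1$.

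The series is Hölder continuous in root mean square. So truncating $x$ to $C\log n$ digits costs at most $1/n$. Choose $j_0$ and $j_1$ with
$$2^{j_0}\asymp h^{-1}T^{-(r+1)/(r-\beta)},\qquad2^{j_1}\asymp h^{-1}T .$$

*Fine levels.* Dropping the levels $j>j_1$ costs $O(h^\beta T^{-\beta})$.

*Coarse levels.* The derivatives of order $r$ of the sum over $j\le j_0$ have root mean square $O(2^{j_0(r-\beta)})$. Replace this sum by its Taylor polynomials of degree $r-1$ on dyadic cubes of side $\asymp Th$. By the integral form of the remainder, the error is $O(h^\beta/T)$.

The Taylor coefficients have fourth moments bounded by a power of $n$. They can therefore be truncated and rounded to $O(\log n)$ digits with error $1/n$. Storing them takes $m_0\lesssim n^\gamma T^{-d}\log n$ bits. The law of these bits has divergence at most $m_0\log2$ from the uniform law.

*Middle levels.* Let $\delta=T^{-1-\beta(r+1)/(r-\beta)}$. It suffices to approximate each inner sum over $k$, for $j_0<j\le j_1$, within $O(\delta)$. The total error is then $O(h^\beta/T)$.

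Keep only the indices $k\in\lfloor2^jx\rfloor+\{-S+1,\dots,S\}^d$, where $S\asymp1/\delta$. Evaluate $\phi_j$ to accuracy $\delta^{d+1}$ from a grid of that spacing. This is a function of $O(\log\log n)$ bits.

Write $\xi_{jk}=G_j^{-1}(V_{jk})$, where $G_j^{-1}$ is the quantile function and the $V_{jk}$ are independent and uniform. Replace $\xi_{jk}$ by its conditional mean given the first $b$ digits of $V_{jk}$. Truncation at a height $y$ and monotonicity of $G_j^{-1}$ bound the mean square error by $O(y^{-2}+2^{-b}y^2)$. Taking $y^2=2^{b/2}$ shows that $b=O(\log(1/\delta))$ suffices. The result, rounded to accuracy $\delta$, is again a function of $O(\log\log n)$ bits.

For each $x$, the retained indices meet every residue class modulo $2S$ exactly once. We can therefore give each level, residue class and digit position its own lookup gate. Unused entries are filled with fresh fair bits. All these table bits are fair and independent of each other and of the coarse levels.

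The circuit has size $(\log n)^{O(1)}$ and memory $n^\gamma(\log n)^{O(1)}$. The left side of the inequality in Definition 5.1 is at most of order
$$n^\gamma\big(T^{-d}\log n+T^{-2}+T^{-2\beta}\big),$$
which proves (a).

To see that a Matérn process has the stated form, let $\mathfrak s(v)\propto(1+|v|^2)^{-\beta-d/2}$ be its spectral density. Take smooth even functions $\chi_0,\chi$ supported in $(-\pi,\pi)^d$, with $\chi$ vanishing near zero, such that $\chi_0(v)^2+\sum_{j\ge1}\chi(2^{-j}v)^2=1$. Put $\chi_j=\chi$ for $j\ge1$ and
$$\hat\phi_j(v)=(2\pi)^{d/2}\,2^{j(\beta+d/2)}\,\mathfrak s(2^jv)^{1/2}\chi_j(v).$$
Each derivative of $\hat\phi_j$ is bounded uniformly in $j$, which gives the required decay. With standard normal $\xi_{jk}$, Parseval's identity on $[-\pi,\pi]^d$ shows that level $j$ has spectral density $\mathfrak s(v)\chi_j(2^{-j}v)^2$. These densities sum to $\mathfrak s$.

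**Part (b).** Sums and truncations are computed by a polylogarithmic number of additional gates. Truncation does not increase errors, and the divergences of independent tables add.

If we condition on an event of probability $1/c$, mean square errors grow by a factor of at most $c$. The law $\nu$ of $R$ is replaced by some $\nu'\le c\nu$. The negative part of $\log(\nu/\mathrm{Unif})$ has $\nu$-mean at most one, so
$$\mathrm{KL}(\nu'\|\mathrm{Unif})\le\log c+c\big(\mathrm{KL}(\nu\|\mathrm{Unif})+1\big).$$

**Part (c).** Choose the couplings independently. Let $\tilde g$ be the circuit approximation of $g$. Let $\tilde{\boldsymbol f}$ be that of $\boldsymbol f=(f_1,\dots,f_K)$, truncated to $[0,1]^K$. Since $\tilde{\boldsymbol f}$ is independent of $(g,\tilde g)$,
$$\mathbb E\big(g(\boldsymbol f(x))-\tilde g(\tilde{\boldsymbol f}(x))\big)^2\lesssim\mathbb E|\boldsymbol f(x)-\tilde{\boldsymbol f}(x)|^2+\sup_z\mathbb E\big(g(z)-\tilde g(z)\big)^2 .$$
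The composed circuit has polylogarithmic size, and the memories and divergences add. $\square$
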